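\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Bounds for Kernel Top Eigenvectors\\ from Approximate Matrix Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backurs, Indyk, Musco and Wagner approximate the top eigenvalue and eigenvector of an $n\times n$ kernel matrix to relative error $\eps$ using $O(\log(n/\eps)/\eps)$ \emph{non-negative approximate} matrix vector products. Such a product overestimates every coordinate and has relative $\ell_2$ error at most $\delta$. We determine how many are needed. For positive semidefinite matrices with non-negative entries and unit diagonal, with $n^{-1/4}\le\eps\le10^{-3}$ and $\delta=\eps/128$, the answer is $\Theta(\log n/\sqrt\eps)$.

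The lower bound applies to all adaptive randomized algorithms. It even bounds the number of \emph{rounds} when $\exp(n^{\Omega(1)})$ products are allowed in each round. It holds for Gaussian kernel matrices in polylogarithmic dimension once $n$ is exponentially large in $1/\delta^3$, and up to a $\sqrt{\log(1/\delta)}$ factor for Gaussian kernel matrices with $n$ polynomially large in $1/\delta$. The matching algorithm is a Chebyshev iteration whose negative coordinates are set to zero at each step. This answers a question of Shah, Silwal and Xu, who asked whether their $\Omega(\log n/\eps)$ bound for the noisy power method extends to adaptive queries.
\end{abstract}

\section{Introduction}

A kernel $k$ and points $p_1,\dots,p_n\in\R^d$ define the kernel matrix $K_{ij}=k(p_i,p_j)$. For the Gaussian kernel $k(p,q)=\exp(-\norm{p-q}^2)$, and for many others, this matrix is positive semidefinite (PSD), has non-negative entries, and has unit diagonal. We call such matrices \emph{nice}.

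\citet{BIMW} showed that for kernels with fast density estimation, the top eigenvalue $\lambda_1(K)$ can be approximated to relative error $\eps$ in subquadratic time, together with a vector attaining the approximation. Their algorithm has two independent parts. The first uses kernel density estimation to compute, for any vector $x\ge0$, a vector $y$ with
\begin{equation}\label{eq:mvm}
y\ge Kx\ \text{ entrywise}\qquad\text{and}\qquad\norm{y-Kx}\le\delta\norm{Kx}.
\end{equation}
The second runs the power method with these products. The sign of the error is what makes this work. The top eigenvector of $K$ is non-negative, so an overestimate cannot reduce the component of the iterate along it, however small that component is.

The products dominate the running time, so one wants to use as few of them, and as large a $\delta$, as possible. The original analysis needs $O(\log(n/\eps)/\eps)$ products with $\delta=\Theta(\eps^2)$. \citet{SSX} showed that $\delta=\Theta(\eps)$ is the right accuracy. They also proved that $\Omega(\log n/\eps)$ products are necessary for algorithms that only post-process the noisy power iterates, and asked whether the same holds for arbitrary adaptive queries.

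\paragraph{Our results}
We show that the number of products can be reduced by a factor of $1/\sqrt\eps$, and no further. The lower bounds below assume $0<\delta\le\eps\le10^{-3}$. They apply to randomized algorithms that access $K$ only through \eqref{eq:mvm}, for both the eigenvalue and the eigenvector.
\begin{enumerate}
\item For nice matrices, $\Omega(\log n/\sqrt\eps)$ products are necessary whenever $\delta\sqrt\eps\ge n^{-1/2+\kappa}$ for a constant $\kappa>0$ (Theorem~\ref{thm:nice}). This remains true if every coordinate of every answer is accurate to within $\delta\norm x/\sqrt n$.

\item For Gaussian kernel matrices in dimension $O(\delta^{-2}\log^3n)$, the same bound holds when $n\ge\exp(C/\delta^3)$. When $n\ge\delta^{-C}$, it holds up to a factor of $\sqrt{\log(1/\delta)}$ (Theorem~\ref{thm:gauss}). Here $C$ is an absolute constant.

\item For every nice matrix, a deterministic algorithm succeeds with $O(\log(n/\eps)/\sqrt\eps)$ products of accuracy $\delta=\eps/128$ (Theorem~\ref{thm:alg}).
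\end{enumerate}
Both lower bounds count rounds of queries, and allow $\exp(n^{\Omega(1)})$ queries in total. Hence block methods and parallel queries cannot shorten the computation by more than a constant factor. With exact products, in contrast, one round of $n$ queries reveals the whole matrix. Table~\ref{tab:main} compares the bounds.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
Source & Matrices & Products & Conditions\\
\hline
\citet{BIMW} & nice & $O(\log(n/\eps)/\eps)$ & $\delta=\Theta(\eps^2)$\\
\citet{SSX} & kernel & $\tilde O(1/\eps)$ & $\delta=\Theta(\eps)$\\
\citet{SSX} & kernel & $\Omega(\log n/\eps)$ & power iterates only\\
\hline
Theorem~\ref{thm:nice} & nice & $\Omega(\log n/\sqrt\eps)$ & $\delta\sqrt\eps\ge n^{-1/2+\kappa}$\\
Theorem~\ref{thm:gauss}(a) & Gaussian & $\Omega(\log n/\sqrt{\eps\log(1/\delta)})$ & $n\ge\delta^{-C}$\\
Theorem~\ref{thm:gauss}(b) & Gaussian & $\Omega(\log n/\sqrt\eps)$ & $n\ge\exp(C/\delta^3)$\\
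Theorem~\ref{thm:alg} & nice & $O(\log(n/\eps)/\sqrt\eps)$ & $\delta\le\eps/128$\\
\hline
\end{tabular}
\caption{Number of products of the form \eqref{eq:mvm} for relative error $\eps$. Our lower bounds assume $\delta\le\eps\le10^{-3}$.}\label{tab:main}
\end{table}

\paragraph{Application}
Our algorithm can replace the power method in any implementation of \eqref{eq:mvm}. For the Gaussian kernel, it reduces the running time $\tilde O(dn^{1.173+o(1)}/\eps^{3.173+o(1)})$ of \citet{SSX} to $\tilde O(dn^{1.173+o(1)}/\eps^{2.673+o(1)})$, for $\eps\ge1/n$ (Corollary~\ref{cor:time}). Our lower bounds concern the number of products. They do not bound the running time of algorithms that use the points in other ways.

\paragraph{Related work}
For general symmetric matrices, \citet{SER} proved that $\Omega(\log n/\sqrt\eps)$ exact products are necessary when $n\ge\mathrm{poly}(1/\eps)$; see also \citet{BHSW}. Their hard instances are random matrices with entries of both signs. Adding a multiple of the all-ones matrix to remove the signs makes the top eigenvector easy to find, so these results do not cover our setting. Moreover, non-negativity is useful structure. It makes $\theta I-K$ an M-matrix for $\theta>\lambda_1(K)$, and preconditioners for such matrices can be recovered by the methods of \citet{JLMSST}. Our proofs use the error in \eqref{eq:mvm} in an essential way, and we claim nothing about exact products.

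The noisy power method was analyzed by \citet{HP}, and accelerated variants by \citet{DHMRX}, \citet{MJ} and \citet{AEM}. For adversarial errors, analyses of this type require the error along the top eigenvector to be small compared with the component of the iterate along it. In our setting that component may be $n^{-1/2}$, while the error has order $\eps$. Momentum also produces vectors of mixed sign, to which \eqref{eq:mvm} does not apply.

\paragraph{Our Techniques: Lower Bounds}
We take $K\approx I+A$, where $A$ is the transition matrix of a random walk on a chain of layers. The layer sizes decrease by a factor of $1-\Theta(\eta)$ at each step, so there is room for $\Theta(\log n/\eta)$ layers. The walk drifts toward the largest layer, where it may be killed. This gives $\lambda_1(A)\le1-\Omega(\eta^2)$, although the rows of $A$ outside that layer sum to $1$. Disconnecting the smallest layer, while preserving the row sums, raises $\lambda_1(A)$ to $1$. We permute the indices at random and show that a round of approximate products exposes only one new layer. Taking $\eta=\Theta(\sqrt\eps)$ gives the bound.

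Chains that are exposed one link at a time are classical in optimization \citep{Nes}. Hiding the links at random is a standard way to bound adaptivity \citep{KUW,Nem,BS}. What is needed here is a chain that is non-negative, is compatible with one-sided errors, and comes from a kernel.

The last requirement is an obstacle for the Gaussian kernel. If the layers are placed on a line, then layers $t$ steps apart interact with weight $e^{-t^2}$, and a query sees about $\sqrt{\log(1/\delta)}$ layers ahead. We avoid this loss by spreading each layer over edge midpoints of a high-dimensional discrete torus. At a suitable scale, the Gaussian kernel on these midpoints puts almost all of its weight on pairs of edges that share an endpoint.

\paragraph{Our Techniques: Algorithm}
We run the Chebyshev recurrence and replace negative coordinates by zero. This keeps all queries non-negative, and it can only increase the component along the top eigenvector. The correction may be large, so we cannot treat it as noise. Instead, we observe that it never increases the quadratic energy that the exact recurrence conserves. This idea comes from projected time-stepping schemes for mechanical systems with impacts \citep{PS}. Until a vector with large Rayleigh quotient appears, the energy controls the norm of the iterate, and it grows too slowly to accommodate the top component.

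\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm, $\one$ for the all-ones vector and $\one_S$ for the indicator of a set $S$. Inequalities between vectors or matrices are entrywise. The next two definitions follow \citet{BIMW}.

\begin{definition}[Nice Matrix]
A matrix $K\in\R^{n\times n}$ is \emph{nice} if it is PSD, its entries lie in $[0,1]$, and its diagonal entries equal $1$.
\end{definition}

\begin{definition}[Non-negative Approximate Products]
A \emph{$\delta$-oracle} for $K$ answers each query $x\ge0$ with a vector $y=\cK(x)$ satisfying \eqref{eq:mvm}. The answer is otherwise arbitrary. In particular, it may depend on when the query is made.
\end{definition}

An algorithm works in rounds. In each round it submits a batch of queries, chosen using its random bits and all earlier answers. It solves the \emph{$\eps$-eigenvalue problem} if it outputs a number in $[(1-\eps)\lambda_1(K),(1+\eps)\lambda_1(K)]$. It solves the \emph{$\eps$-eigenvector problem} if it outputs a unit vector $z$ with $z^TKz\ge(1-\eps)\lambda_1(K)$. We require success probability at least $2/3$, for every matrix in the class considered and every $\delta$-oracle.

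For nice $K$ and $x\ge0$ we have $Kx\ge x$, and hence $\norm{Kx}\ge\norm x$. We use two parts of Perron--Frobenius theory. A symmetric matrix $A\ge0$ has a non-negative top eigenvector, and $\lambda_1(A)$ equals its spectral norm. If $Au\le\lambda u$ for a strictly positive vector $u$, then $\lambda_1(A)\le\lambda$.

Finally, let $S$ be a uniformly random subset of prescribed size of a fixed set of indices. Its indicator variables are negatively associated \citep{JP}, so Hoeffding's inequality applies to them \citep{DR}. For $x\ge0$ with $\norm x\le1$, the sum $X=\sum_{i\in S}x(i)$ therefore satisfies
\begin{equation}\label{eq:hoeff}
\Pr\big[|X-\mathbb E X|>w\big]\le2\exp(-2w^2)\qquad\text{for all }w>0.
\end{equation}

\section{Lower Bound for Nice Kernel Matrices}\label{sec:nice}

Our first hard instances use the triangular kernel $k(p,q)=\prod_l\max(0,1-|p(l)-q(l)|)$. Each factor is the autocorrelation of the indicator of a unit interval, so the kernel is positive definite and its matrices are nice.

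\begin{theorem}\label{thm:nice}
Fix $\kappa\in(0,1/2)$ and let $n$ be sufficiently large in terms of $\kappa$. Suppose that $0<\delta\le\eps\le10^{-3}$ and $\delta\sqrt\eps\ge n^{-1/2+\kappa}$. Consider an algorithm that solves the $\eps$-eigenvalue or $\eps$-eigenvector problem for triangular kernel matrices of $n$ points in $\R^{n+1}$, using at most $\exp(n^{\kappa/2})$ queries to a $\delta$-oracle. Then it needs $\Omega(\kappa\log n/\sqrt\eps)$ rounds. This holds even if the oracle also guarantees $\norm{\cK(x)-Kx}_\infty\le\delta\norm x/\sqrt n$.
\end{theorem}

We first prove a general indistinguishability lemma, which we will use again for the Gaussian kernel.

\subsection{Hiding a Layered Matrix}

\begin{definition}[Layered Matrix]\label{def:layer}
Let $m,r,T$ be positive integers, let $\tau\ge0$, and put $L=(T+1)r$. Partition $[n]$ into nonempty \emph{layers} $V_0,\dots,V_L$, and partition each layer into \emph{cells} of size at least $m$. Write $U_s=V_s\cup\dots\cup V_L$. A symmetric matrix $A\ge0$ with row sums at most $1$ is \emph{$(m,r,T,\tau)$-layered} if:
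\begin{enumerate}
\item[(L1)] $A$ is constant on $S\times S'$ for any two cells $S,S'$, including $S=S'$.
\item[(L2)] For $a<L$ and $b\le L$, the number $(A\one_{V_b})(i)$ has the same value $R_{ab}$ for all $i\in V_a$.
\item[(L3)] For $r\le s\le L-r$, we have $\sum_{i\in U_{s+r}}\big(1-(A\one_{U_s})(i)\big)^2\le\tau^2|U_s|$.
\item[(L4)] For $r\le s\le L-r$ and $i\in U_{s+r}$, we have $\sum_{b<s}(A\one_{V_b})(i)/\sqrt{|V_b|}\le\tau/\sqrt{|U_s|}$.
\end{enumerate}
The \emph{profile} of $A$ consists of the layer sizes and the numbers $R_{ab}$ in (L2). A nice matrix $K$ is \emph{$\tau$-close} to $A$ if $(1-\tau)A_{ij}-n^{-2}\le K_{ij}\le A_{ij}+n^{-2}$ for all $i\ne j$.
\end{definition}

Conditions (L3) and (L4) say that a typical row in $U_{s+r}$ has weight almost $1$ inside $U_s$ and almost no weight outside it. The profile does not describe the block of $A$ indexed by the last layer.

\begin{lemma}[Each Round Exposes $r$ Layers]\label{lem:hide}
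Let $0<\delta\le\eps\le10^{-3}$ and $\tau\le\delta/6$. Let $A^0,A^1$ be $(m,r,T,\tau)$-layered matrices with the same profile, with $\lambda_1(A^0)\le1-6\eps$ and $\lambda_1(A^1)=1$. Let $K^0,K^1$ be nice matrices that are $\tau$-close to $A^0,A^1$ respectively. Suppose that $Q\ge1$ satisfies
\begin{equation}\label{eq:budget}
20Qn\le\exp\big(m^2\delta^2/(50n)\big).
\end{equation}
Then no algorithm with at most $T-1$ rounds and $Q-1$ queries to a $\delta$-oracle solves the $\eps$-eigenvalue or $\eps$-eigenvector problem on all relabelings of $K^0$ and $K^1$. If $\tau=0$, this holds even for oracles with $\norm{\cK(x)-Kx}_\infty\le\delta\norm x/\sqrt n$.
\end{lemma}

The oracle will replace a query by its averages on the exposed layers and on the set of unexposed indices. A query cannot correlate with cells that the algorithm has not seen, so this averaging barely changes its product with $A$.

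\begin{proof}
Let $\zeta=\delta/(10\sqrt n)$. By \eqref{eq:budget} we have $2m^2\zeta^2\ge\ln20$, so $1/n\le1/m\le\zeta$. Every entry of a layered matrix is at most $1/m$, by (L1) and the bound on row sums.

\smallskip\noindent\textbf{Reduction to distinguishing.}
For either pair $(K,A)=(K^j,A^j)$, closeness gives
\begin{equation}\label{eq:close}
(1-1/m)I+(1-\tau)A-n^{-2}\one\one^T\ \le\ K\ \le\ I+A+n^{-2}\one\one^T .
\end{equation}
Evaluating at non-negative top eigenvectors, we get $\lambda_1(K^0)\le2-5\eps$ and $\lambda_1(K^1)\ge2-\eps$. Since $(1+\eps)(2-5\eps)<(1-\eps)(2-\eps)$, no eigenvalue estimate is correct for both matrices.

If $z$ solves the eigenvector problem, then so does its entrywise absolute value $|z|$. One more query then yields $|z|^T\cK(|z|)\in[(1-\eps)\lambda_1,(1+\delta)\lambda_1]$. It therefore suffices to rule out an eigenvalue algorithm with $T$ rounds and $Q$ queries.

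\smallskip\noindent\textbf{The simulated answers.}
Fix one of the two pairs $(K,A)$, and relabel the indices by a uniformly random permutation. We keep the same names for the relabeled matrices, layers and cells. Consider a query $x$ in round $t$, and put $s=tr$. By scaling we may assume $\norm x=1$.

Obtain $\bar x$ by averaging $x$ on each of the sets $V_0,\dots,V_{s-1},U_s$. Let $\mu$ be its value on $U_s$. The \emph{simulated answer} is
\[
y(i)=x(i)+2\zeta+
\begin{cases}
(A\bar x)(i)&\text{if }i\notin U_{s+r},\\
\mu+\tau/\sqrt{|U_s|}&\text{if }i\in U_{s+r}.
\end{cases}
\]
By (L2), $y$ is determined by $x$, the profile, and the sets $V_0,\dots,V_{s+r-1}$. Consider the run in which every query receives its simulated answer. Its output has the same distribution for both pairs, since they have the same profile.

\smallskip\noindent\textbf{All queries are likely to be balanced.}
Call $x$ \emph{balanced} if, on every cell, its average is within $\zeta$ of the value of $\bar x$. Condition on the algorithm's random bits and on $V_0,\dots,V_{s-1}$. This fixes the simulated answers before round $t$, and hence the queries in round $t$. Each cell is still a uniformly random subset, of its given size, of whichever of $V_0,\dots,V_{s-1},U_s$ contains it.

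By \eqref{eq:hoeff} with $w=m\zeta$, a given query violates the condition on a given cell with probability at most $2\exp(-2m^2\zeta^2)$. There are at most $n$ cells. By \eqref{eq:budget}, all queries in the simulated run are balanced with probability at least $9/10$.

\smallskip\noindent\textbf{Balanced queries receive valid answers.}
Write $y=x+A\bar x+f+2\zeta\one$, where $f$ is supported on $U_{s+r}$. The average of $x$ on any set $S$ lies in $[0,|S|^{-1/2}]$. For $i\in U_{s+r}$, condition (L4) thus gives
\[
\mu\,(A\one_{U_s})(i)\le(A\bar x)(i)\le\mu+\tau/\sqrt{|U_s|}.
\]
It follows that $0\le f(i)\le\mu\big(1-(A\one_{U_s})(i)\big)+\tau/\sqrt{|U_s|}$. By (L3), $\norm f\le2\tau$.

If $x$ is balanced, then (L1) and the bound on row sums give $\norm{Ax-A\bar x}_\infty\le\zeta$. Also, \eqref{eq:close} gives
\[
x+Ax-\tau Ax-2\zeta\one\le Kx\le x+Ax+\zeta\one .
\]
Combining these bounds,
\[
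0\le y-Kx\le f+\tau Ax+5\zeta\one .
\]
Hence $\norm{y-Kx}\le3\tau+\delta/2\le\delta\le\delta\norm{Kx}$. If $\tau=0$, then $f=0$ and $\norm{y-Kx}_\infty\le5\zeta\le\delta/\sqrt n$.

\smallskip\noindent\textbf{The oracle.}
Let the oracle return the simulated answer if that answer meets the required guarantees, and $Kx$ otherwise. The real and simulated runs agree with probability at least $9/10$. For a correct algorithm, the simulated output would therefore be correct for $K^0$ with probability at least $2/3-1/10>1/2$. The same would hold for $K^1$. This is impossible, since the two events are disjoint.
\end{proof}

\subsection{A Chain with Constant Row Sums}

\begin{proof}[Proof of Theorem~\ref{thm:nice}]
Put $\eta=5\sqrt\eps$ and $J=\lfloor\kappa\ln n/(12\eta)\rfloor$. Divide $[n]$ into groups $0,\dots,J$ of sizes
\[
n_a=\lfloor\eta n(1-\eta)^{3a}\rfloor\quad(1\le a\le J),\qquad n_0=n-\sum_{a=1}^Jn_a\ge\eta n .
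\]
Since $(1-\eta)^{3J}\ge e^{-6\eta J}\ge n^{-\kappa/2}$, the smallest size $m=n_J$ is at least $4\sqrt\eps\,n^{1-\kappa/2}$. Thus $m\delta\ge4n^{(1+\kappa)/2}$, and \eqref{eq:budget} holds with $Q=\exp(n^{\kappa/2})+1$ for large $n$. Also $m\ge1/\delta\ge1/\eta$, which gives
\[
n_{a+1}\le(1-\eta)^3(n_a+1)\le(1-\eta)^2n_a .
\]

\smallskip\noindent\textbf{The two matrices.}
With the convention $n_{J+1}=0$, define a tridiagonal matrix $W$ indexed by $\{0,\dots,J\}$:
\[
W_{a,a-1}=\frac14,\qquad W_{a,a+1}=\frac{n_{a+1}}{4n_a},\qquad W_{aa}=\frac34-\frac{n_{a+1}}{4n_a}.
\]
For $i$ in group $a$ and $j$ in group $b$, let $A^0_{ij}=W_{ab}/n_b$. This matrix is symmetric. Its rows sum to $3/4$ in group $0$ and to $1$ elsewhere. Let $u$ equal $(1-\eta)^{-a}$ on group $a$. For every $i$,
\[
\frac{(A^0u)(i)}{u(i)}\le1-\frac\eta4+\frac{(1-\eta)^2}4\cdot\frac\eta{1-\eta}=1-\frac{\eta^2}4 .
\]
Hence $\lambda_1(A^0)\le1-6\eps$.

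Define $A^1$ in the same way, after setting $W_{J,J-1}=W_{J-1,J}=0$, $W_{J-1,J-1}=3/4$ and $W_{JJ}=1$. The row sums do not change, and $A^1$ fixes the indicator of group $J$. So $\lambda_1(A^1)=1$.

Let the cells be the groups, and put $L=J-1$. Let $V_a$ be group $a$ for $a<L$, and let $V_L$ be the union of the last two groups. Every row in $U_{s+1}$ sums to $1$ and is supported on $U_s$. Both matrices are therefore $(m,1,J-2,0)$-layered, and they have the same profile.

\smallskip\noindent\textbf{The points.}
For either matrix $A$, let $w_a=\sqrt{W_{aa}/n_a}\in(0,1]$. Since $W_{aa}\ge1/2$ for all $a$,
\[
\beta_a:=\frac{W_{a+1,a}}{n_aw_aw_{a+1}}=\frac{W_{a+1,a}\sqrt{n_{a+1}/n_a}}{\sqrt{W_{aa}W_{a+1,a+1}}}\le\frac12 .
\]
Put $c_0=0$ and $c_{a+1}=c_a+1-\beta_a$. To an index $i$ in group $a$, assign the point $p_i=(c_a,(1-w_a)e_i)\in\R\times\R^n$, where $e_i$ is a standard basis vector. For $j\ne i$ in group $b$,
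\[
k(p_i,p_j)=w_aw_b\max(0,1-|c_a-c_b|)=A_{ij}.
\]
Here we use that $|c_a-c_b|\ge1$ when $|a-b|\ge2$. The kernel matrix is thus $0$-close to $A$. Lemma~\ref{lem:hide} rules out $J-3=\Omega(\kappa\log n/\sqrt\eps)$ rounds.
\end{proof}

\section{Lower Bound for the Gaussian Kernel}\label{sec:gauss}

The triangular kernel has compact support, which let us make distant layers independent of each other. We now obtain the same effect approximately with the Gaussian kernel.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ such that the following holds for $0<\delta\le\eps\le10^{-3}$. Consider an algorithm that solves the $\eps$-eigenvalue or $\eps$-eigenvector problem for Gaussian kernel matrices of $n$ points in dimension $\lceil C\delta^{-2}\log^3n\rceil$, using at most $\exp(n^{1/3})$ queries to a $\delta$-oracle.
\begin{enumerate}
\item[(a)] If $n\ge\delta^{-C}$, it needs $\Omega\big(\log n/\sqrt{\eps\log(1/\delta)}\big)$ rounds.
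\item[(b)] If $n\ge\exp(C/\delta^3)$, it needs $\Omega(\log n/\sqrt\eps)$ rounds.
\end{enumerate}
\end{theorem}

In part (b) the dimension is $O(\log^4n)$. The two parts use different instances of the following geometric object.

\begin{definition}[Gaussian Chain]
An \emph{$(M,r,\delta)$-chain} is a family $(X_a)_{a\in\Z}$ of $M$-point subsets of a Euclidean space with two properties. First, for $c\in X_a$, the sum
\[
g(t)=\sum_{c'\in X_{a+t}}\exp(-\norm{c-c'}^2)
\]
depends only on $t$. Second,
\[
g(1)\ge\frac13,\qquad\sum_{t\in\Z}g(t)e^{|t|}\le20,\qquad\sum_{|t|>r}g(t)e^{|t|}\le\delta^2 .
\]
\end{definition}

Every chain has $g(0)\ge1$. Summing over all $c\in X_a$ shows that $g(t)=g(-t)$.

\subsection{Constructing Chains}

\begin{lemma}[Two Chains]\label{lem:chains}
Let $0<\delta\le10^{-3}$ and $h=\lceil\sqrt{3\ln(1/\delta)}\,\rceil$. There is a $(1,h,\delta)$-chain. There is also an $(M,1,\delta)$-chain with $\ln M=O(\delta^{-3})$.
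\end{lemma}

In the second chain, consecutive sets interact with constant weight, while the total weight at all larger distances is at most $\delta^2$. Single points cannot achieve this, since for them the triangle inequality forces $g(2)\ge g(1)^4$.

\begin{proof}
We use the elementary bounds
\begin{equation}\label{eq:tails}
\sum_{t\in\Z}e^{|t|-t^2}\le4,\qquad\sum_{|t|>h}e^{|t|-t^2}\le2\sum_{t>h}e^{-ht}\le2e^{-h^2}\le2\delta^3 .
\end{equation}
They show that $X_a=\{a\}\subset\R$, for which $g(t)=e^{-t^2}$, is a $(1,h,\delta)$-chain.

\smallskip\noindent\textbf{A torus inside a cube.}
Let $D=\lceil48h^2/\delta^2\rceil$. The map $(b_1,\dots,b_h)\mapsto(1-b_h,b_1,\dots,b_{h-1})$ is an isometry of $\R^h$. The orbit of the origin under it is a cycle of length $2h$ in the cube $\{0,1\}^h$. Taking $D$ copies embeds the torus $\Z_{2h}^D$ injectively in $\{0,1\}^{hD}$, and sends each torus edge $\{z,z+e_j\}$ to a cube edge.

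Define the \emph{phase} of the edge $\{z,z+e_j\}$ to be $\sum_lz(l)\bmod2h$. Let $E_a$ be the set of edges with phase $a\bmod2h$, and put
\[
X_a=\Big\{\big(a,\ \sqrt{2\ln D}\cdot\mathrm{mid}(e)\big):e\in E_a\Big\},
\]
where $\mathrm{mid}(e)\in\R^{hD}$ is the midpoint of the embedded edge. Each set has $M=D(2h)^{D-1}$ points, so $\ln M=O(\delta^{-3})$.

Translations of the torus and permutations of its coordinates are induced by isometries of $\R^{hD}$. Together they act transitively on the edges, and each of them shifts all phases by a common amount. Hence $g(t)$ is well defined. For any $e\in E_0$,
\[
g(t)=e^{-t^2}\sum_{e'\in E_t}\omega(e,e'),\qquad\text{where }\ \omega(e,e')=D^{-2\norm{\mathrm{mid}(e)-\mathrm{mid}(e')}^2}.
\]

\smallskip\noindent\textbf{Disjoint edges contribute little.}
Let $e'\ne e$ be any cube edge. Let $v$ be the number of coordinates in which one of the two midpoints is $0$ and the other is $1$. The squared distance between the midpoints is $v$ if the edges are parallel, and $v+1/2$ otherwise. The edges are disjoint exactly when $v\ge1$. Summing first over parallel edges, and then over the other directions and the two endpoints of $e$, gives
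\[
\sum_{e'\text{ disjoint from }e}\omega(e,e')\le\Big(1+\frac{2hD}{D}\Big)\Big((1+D^{-2})^{hD}-1\Big)\le3h\cdot\frac{2h}D\le\frac{\delta^2}8 .
\]

\smallskip\noindent\textbf{Adjacent edges have adjacent phases.}
An edge that shares one endpoint with $e$ has weight $\omega=1/D$. In the torus there are $D$ such edges of phase $1$, $D$ of phase $-1$, and $2(D-1)$ of phase $0$, and there are no others. The edge $e$ itself has weight $1$. Therefore $g(1)\ge\exp(-1)>1/3$, and
\[
g(t)\le e^{-t^2}\cdot
\begin{cases}
3+\delta^2/8&\text{if }t\equiv0,\pm1\pmod{2h},\\
\delta^2/8&\text{otherwise}.
\end{cases}
\]
By \eqref{eq:tails}, $\sum_tg(t)e^{|t|}\le16$. For $|t|>1$, the first case requires $|t|\ge2h-1>h$. Hence $\sum_{|t|>1}g(t)e^{|t|}\le\delta^2/2+6\delta^3\le\delta^2$.
\end{proof}

\subsection{From Chains to Hard Instances}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Use the first chain of Lemma~\ref{lem:chains} for (a), and the second for (b). For large enough $C$, in both cases we have an $(M,r,\delta)$-chain with
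\[
n\ge\delta^{-400},\qquad M\le n^{1/20},\qquad r\le\ln(1/\delta).
\]
We show that $\Omega(\log n/(r\sqrt\eps))$ rounds are needed, which proves both parts.

Put $\eta=20\sqrt\eps\le1$, $\tau=\delta/6$ and $m=\lceil n^{3/4}\rceil$. Then \eqref{eq:budget} holds with $Q=\exp(n^{1/3})+1$. Let $L$ be the largest multiple of $r$ that is at most $\ln n/(60\eta)$. Put $T=L/r-1$ and $J=3L$. Since $\ln n/(60\eta r)\ge6$, we have $T-1\ge\ln n/(120\eta r)$. It remains to construct the matrices required by Lemma~\ref{lem:hide}.

\smallskip\noindent\textbf{Cells and layers.}
For $1\le a\le J$ and each $c\in X_a$, create a cell with \emph{level} $a$, \emph{center} $c$ and size
\[
m_a=\lceil me^{2\eta(J-a)}\rceil .
\]
Create one more cell $P$ of size $m$. For $1\le a<L$, the layer $V_a$ consists of the cells of level $a$. The last layer $V_L$ consists of $P$ and the cells of levels $L,\dots,J$. Using $1-e^{-2\eta}\ge\eta/2$ to sum a geometric series, we get
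\begin{equation}\label{eq:size}
|U_s|\le(5/\eta)\,Mm\,e^{2\eta(J-s)}\qquad(1\le s\le L).
\end{equation}
Since $e^{2\eta J}\le n^{1/10}$ and $1/\eta\le n^{1/20}$, we have $|U_1|\le10n^{0.95}\le n/2$. The remaining indices form a single cell $V_0$.

\smallskip\noindent\textbf{The two matrices.}
Let $\rho_0=\sum_tg(t)e^{\eta t}\in[1,20]$ and $\rho=(1+1/m)\rho_0$. If $i,j$ have levels $a,b$ and centers $c,c'$, put
\[
A^0_{ij}=\frac{\exp(-\norm{c-c'}^2)}{\rho\sqrt{m_am_b}} .
\]
The rows and columns of $A^0$ in $V_0\cup P$ are zero. Let $A^1=A^0+\one_P\one_P^T/m$.

A row of level $a$ puts total weight
\begin{equation}\label{eq:weight}
g(a-b)\sqrt{m_b/m_a}\,/\rho
\end{equation}
on level $b$. The ratio $\sqrt{m_b/m_a}$ is within a factor $1+1/m$ of $e^{\eta(a-b)}$. So all row sums are at most $1$, conditions (L1) and (L2) hold, and the two profiles agree. Since $A^1\one_P=\one_P$, we have $\lambda_1(A^1)=1$.

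Let $u$ equal $m_a^{-1/2}$ on level $a$, and $1$ on $V_0\cup P$. By \eqref{eq:weight}, $A^0u\le\big(\sum_tg(t)/\rho_0\big)u$. Symmetry of $g$ gives
\[
\rho_0-\sum_tg(t)=\sum_tg(t)\big(\cosh(\eta t)-1\big)\ge g(1)\eta^2\ge\eta^2/3 .
\]
Hence $\lambda_1(A^0)\le1-\eta^2/60\le1-6\eps$.

\smallskip\noindent\textbf{Condition (L3).}
Let $A$ be either matrix and let $r\le s\le L-r$. Suppose that $i$ has level $a$, with $s+r\le a\le J-r$. All levels within distance $r$ of $a$ lie in $U_s$, so \eqref{eq:weight} gives
\[
(A\one_{U_s})(i)\ge\frac{\rho_0-\delta^2}{(1+1/m)^2\rho_0}\ge1-\delta^2-\frac2m\ge1-3\delta^2 .
\]
The other indices of $U_{s+r}$ lie in $P$ or in the last $r$ levels. Their number is at most
\[
(r+1)Mm_{2L}\le2(r+1)e^{-2\eta L}Mm_L\le2(r+1)e^{2r}n^{-1/30}|U_s|\le\delta^3|U_s| .
\]
The sum in (L3) is therefore at most $(9\delta^4+\delta^3)|U_s|\le\tau^2|U_s|$.

\smallskip\noindent\textbf{Condition (L4).}
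The sum in (L4) is zero for $i\in P$. If $i$ has level $a\ge s+r$, then \eqref{eq:weight} and \eqref{eq:size} give
\[
\sqrt{|U_s|}\sum_{b<s}\frac{(A\one_{V_b})(i)}{\sqrt{|V_b|}}
\le\sqrt{\frac{|U_s|}{Mm_a}}\sum_{b=1}^{s-1}g(a-b)
\le\sqrt{\frac5\eta}\sum_{b=1}^{s-1}g(a-b)e^{a-b}
\le\sqrt{\frac5\eta}\,\delta^2 .
\]
The last step uses $a-b>r$. Since $\eta\ge20\sqrt\delta$, the right side is at most $\delta^{7/4}\le\tau$.

\smallskip\noindent\textbf{The points.}
To an index $i$ with level $a$ and center $c$, assign the point
\[
p_i=\Big(c,\ \sqrt{\tfrac12\ln(\rho m_a)}\;e_i\Big),\qquad e_i\in\R^n .
\]
If row $i$ of $A$ is zero, take $p_i=(0,\sqrt{2\ln n}\,e_i)$. For $A^1$ and $i\in P$, take $p_i=(c^*,\sqrt{(\ln m)/2}\,e_i)$, where $c^*$ is at distance at least $\sqrt{2\ln n}$ from all the centers used. For $i\ne j$, the Gaussian kernel value equals $A_{ij}$ if $A_{ij}>0$, and is at most $n^{-2}$ otherwise.

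Finally, put $\xi=\tau/(2\ln n)$. By the lemma of \citet{JL}, the points can be mapped to dimension $O(\xi^{-2}\log n)=O(\delta^{-2}\log^3n)$ so that each squared distance is multiplied by a factor in $[1,1+\xi]$. No kernel value increases. A value that was at least $n^{-2}$ is multiplied by at least $n^{-2\xi}=e^{-\tau}\ge1-\tau$. The resulting Gaussian kernel matrix is thus $\tau$-close to $A$, and Lemma~\ref{lem:hide} applies.
\end{proof}

\section{A Matching Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Let $K\in\R^{n\times n}$ be nice, with $n\ge2$. Let $\eps\in(0,1)$ and $\delta\le\eps/128$. A deterministic algorithm solves both the $\eps$-eigenvalue and the $\eps$-eigenvector problem with $O(\log(n/\eps)/\sqrt\eps)$ queries to any $\delta$-oracle, and $O(n)$ further arithmetic operations per query.
\end{theorem}

Accuracy $\delta=O(\eps)$ is necessary for eigenvalue estimation, whatever the number of queries. To see this, let $n$ be even and let $\Pi$ be the adjacency matrix of a perfect matching. For $\delta\le1$, the answer $(I+\delta\Pi)x$ is valid for both $I$ and $I+\delta\Pi$, whose top eigenvalues are $1$ and $1+\delta$.

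The main step of the algorithm compares $\lambda_1=\lambda_1(K)$ with a threshold $\theta$. It is given in Algorithm~\ref{alg:clip}.

\begin{algorithm}[h]
\caption{Clipped Chebyshev Iteration}\label{alg:clip}
{\bfseries input}: Threshold $\theta>0$, tolerance $\gamma\in(0,1/8]$, and a $\delta$-oracle $\cK$.\\
{\bfseries output}: A unit vector, or \textsc{fail}.
\begin{algorithmic}[1]
\STATE $z_0:=0$, \ $z_1:=\one/\sqrt n$, \ $N:=2+\lceil2\ln(2n/\gamma)/\sqrt\gamma\,\rceil$.
\FOR{$t=1$ to $N$}
\STATE $s_t:=z_t+z_{t-1}$.
\IF{$s_t^T\cK(s_t)>(1-\gamma)\theta\norm{s_t}^2$}
\STATE \textbf{return} $s_t/\norm{s_t}$.
\ENDIF
\STATE $z_{t+1}:=\max\big(0,\ 2\cK(z_t)/\theta-z_{t-1}\big)$, entrywise.
\ENDFOR
\STATE \textbf{return} \textsc{fail}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Clipping Preserves Acceleration]\label{lem:clip}
Suppose that $\lambda_1\le2\theta$ and $\delta\le\gamma/16$. If Algorithm~\ref{alg:clip} returns a vector $z$, then $z^TKz\ge(1-2\gamma)\theta$. If it fails, then $\lambda_1<(1+\gamma)\theta$.
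\end{lemma}

\begin{proof}
All queries are non-negative. A returned vector satisfies $z^TKz\ge(1-\gamma)\theta-\delta\lambda_1$, which gives the first claim. For the second, suppose that the algorithm fails and that $\lambda_1\ge(1+\gamma)\theta$. With $B=K/\theta$, write
\[
z_{t+1}=2Bz_t-z_{t-1}+\nu_t+f_t ,
\]
where $\nu_t=2(\cK(z_t)-Kz_t)/\theta$ comes from the oracle and $f_t$ is the amount added by clipping. Then
\[
\nu_t\ge0,\qquad\norm{\nu_t}\le4\delta\norm{z_t},\qquad f_t\ge0,\qquad f_t^Tz_{t+1}=0 .
\]

\smallskip\noindent\textbf{The top component grows quickly.}
Let $v\ge0$ be a unit top eigenvector and put $\alpha_t=v^Tz_t\ge0$. We have $\alpha_0=0$, $\alpha_1\ge1/\sqrt n$, and $\alpha_{t+1}\ge2(1+\gamma)\alpha_t-\alpha_{t-1}$. If $\alpha_t\ge(1+\sqrt\gamma)\alpha_{t-1}$, then
\[
\alpha_{t+1}\ge\Big(2+2\gamma-\frac1{1+\sqrt\gamma}\Big)\alpha_t\ge(1+\sqrt\gamma)\alpha_t .
\]
By induction,
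\begin{equation}\label{eq:fast}
\norm{z_N}\ge\alpha_N\ge(1+\sqrt\gamma)^{N-1}/\sqrt n .
\end{equation}

\smallskip\noindent\textbf{The energy grows slowly.}
Let $w_t=z_t-z_{t-1}$, and define
\[
H_t=\norm{z_t}^2+\norm{z_{t-1}}^2-2z_t^TBz_{t-1}=\tfrac12s_t^T(I-B)s_t+\tfrac12w_t^T(I+B)w_t .
\]
Thus $H_1=1$. The test in line 4 never succeeded and $\cK$ overestimates, so $s_t^TBs_t\le(1-\gamma)\norm{s_t}^2$ for $t\le N$. Since $B$ is PSD, $2H_t\ge\gamma\norm{s_t}^2+\norm{w_t}^2$. Together with $0\le z_t\le s_t$, this gives
\begin{equation}\label{eq:energy}
\norm{z_t}\le\sqrt{2H_t/\gamma},\qquad\norm{w_t}\le\sqrt{2H_t}\qquad(1\le t\le N).
\end{equation}
In particular $H_t>0$, because $\alpha_t>0$. Expanding the definition of $H_t$,
\[
H_{t+1}-H_t=(z_{t+1}-z_{t-1})^T(z_{t+1}+z_{t-1}-2Bz_t)=(z_{t+1}-z_{t-1})^T(\nu_t+f_t).
\]
The contribution of clipping is $-z_{t-1}^Tf_t$, which is at most $0$. For $t<N$, \eqref{eq:energy} therefore gives
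\[
H_{t+1}-H_t\le4\delta\norm{z_t}\big(\norm{w_{t+1}}+\norm{w_t}\big)\le\frac{8\delta}{\sqrt\gamma}\sqrt{H_t}\big(\sqrt{H_{t+1}}+\sqrt{H_t}\big).
\]
Dividing by the last factor and using $\delta\le\gamma/16$, we get $\sqrt{H_{t+1}}\le(1+\sqrt\gamma/2)\sqrt{H_t}$. Hence
\begin{equation}\label{eq:slow}
\norm{z_N}\le\sqrt{2/\gamma}\,(1+\sqrt\gamma/2)^{N-1}.
\end{equation}
Since $(1+\sqrt\gamma)/(1+\sqrt\gamma/2)\ge e^{\sqrt\gamma/4}$, the bounds \eqref{eq:fast} and \eqref{eq:slow} imply $N-1\le2\ln(2n/\gamma)/\sqrt\gamma$. This contradicts the choice of $N$.
\end{proof}

\subsection{Finding the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first find a rough upper bound on $\lambda_1$. Apply $\cK$ to $\one/\sqrt n$ a total of $\ell=\lceil\log_2n\rceil$ times, and call the result $y$. The errors are non-negative, so $\norm y\ge v^Ty\ge\lambda_1^\ell/\sqrt n$. Also $\norm y\le((1+\delta)\lambda_1)^\ell$. Thus $\Lambda=\sqrt2\,\norm y^{1/\ell}$ satisfies $\lambda_1\le\Lambda\le2\lambda_1$.

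We then run stages with $\gamma=1/8,1/16,\dots$, ending with the first $\gamma$ that is at most $\eps/4$. Every stage has $\gamma\ge\eps/8\ge16\delta$. Within a stage, run Algorithm~\ref{alg:clip} with $\theta=(1-2\gamma)\Lambda$. If it fails, replace $\Lambda$ by $(1-\gamma)\Lambda$ and repeat. If it returns a vector $z$, end the stage.

As long as $\lambda_1\le\Lambda$, we have $\lambda_1\le2\theta$, so Lemma~\ref{lem:clip} applies. A failure implies $\lambda_1<(1+\gamma)(1-2\gamma)\Lambda\le(1-\gamma)\Lambda$. The invariant $\lambda_1\le\Lambda$ is therefore preserved. At the end of a stage,
\begin{equation}\label{eq:stage}
\Lambda\ge\lambda_1\ge z^TKz\ge(1-2\gamma)^2\Lambda\ge(1-4\gamma)\Lambda .
\end{equation}
The first stage starts with $\lambda_1\ge\Lambda/2$. By \eqref{eq:stage}, each later stage starts with $\lambda_1\ge(1-8\gamma)\Lambda$. In both cases $\lambda_1\ge e^{-16\gamma}\Lambda$, so a stage has at most $16$ failures. It uses $O(\log(n/\gamma)/\sqrt\gamma)$ queries, and the sum over all stages is $O(\log(n/\eps)/\sqrt\eps)$.

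After the last stage, \eqref{eq:stage} shows that $z$ solves the eigenvector problem and that $(1-\eps)\Lambda$ solves the eigenvalue problem.
\end{proof}

\subsection{Application to Running Time}

For Gaussian kernel matrices, \citet[Theorem 2.1]{SSX} compute a product satisfying \eqref{eq:mvm}, with probability $1-1/\mathrm{poly}(n)$, in time $\tilde O(dn^{1.173+o(1)}/\delta^{2.173+o(1)})$. Their algorithm uses the density estimator of \citet{CKNS}. Calling it with $\delta=\eps/128$ and fresh randomness for each query of Theorem~\ref{thm:alg} gives:

\begin{corollary}\label{cor:time}
Let $K$ be the Gaussian kernel matrix of $n$ points in $\R^d$, and let $1/n\le\eps<1$. A unit vector $z$ with $z^TKz\ge(1-\eps)\lambda_1(K)$ can be computed with high probability in time $\tilde O(dn^{1.173+o(1)}/\eps^{2.673+o(1)})$.
\end{corollary}

\section{Conclusion}

For nice matrices with $n^{-1/4}\le\eps\le10^{-3}$, the top eigenvector takes $\Theta(\log n/\sqrt\eps)$ non-negative approximate products of accuracy $\eps/128$. The same number of rounds is needed even with $\exp(n^{\Omega(1)})$ products. For the Gaussian kernel our bounds match only when $n\ge\exp(C/\delta^3)$. When $n$ is polynomial in $1/\delta$, a factor of $\sqrt{\log(1/\delta)}$ remains. An $(M,O(1),\delta)$-chain with $M=\mathrm{poly}(1/\delta)$ would remove it, and we do not know whether one exists. Our constructions also rely on rapid decay of the kernel. It is open whether kernels with polynomial tails, such as the rational quadratic kernel, admit fewer products.

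\end{document}
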